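\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}

\title{The Null Distribution of the Energy Statistic with Missing Data:\\
A Short Proof by Subtracting Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the limit theorem of Aleksi\'c and Milo\v{s}evi\'c for the
weighted energy statistic of two incomplete samples. Squares of eigenfunctions are
subtracted from the distance itself. Each square contributes a squared difference of
sample means, and the remainder is again an energy statistic, which is controlled by
one inequality. The proof needs only the spectral theorem, the ordinary law of large
numbers and the finite-dimensional central limit theorem. It requires neither negative
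type nor any relation between the sample sizes, and it corrects a factor of $2$ in the
original statement. The complete-case limit theorem follows as a consequence.
\end{abstract}

\section{Introduction}

Two multivariate samples can be compared by asking whether distances between the
samples tend to exceed distances within them. This is the principle of the energy test
\citep{BF,SR}, which is closely related to the kernel test of \citet{G}; see \citet{SSGF}.
For data with missing entries, \citet{AM} proposed to measure each distance on the
coordinates observed in both cases, and to weight it by the proportion of such
coordinates. Their main result, Theorem~2 of that paper, identifies the null limit of
the resulting statistic as a shifted series of centered chi-squared variables.

Limits of this kind are usually obtained in one of three ways. For complete Euclidean
data, the statistic is a squared norm, and one applies the central limit theorem in a
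Hilbert space \citep[e.g.][]{CMZ}. The weighted statistic can be negative, so it is not
a squared norm. \citet{AM} therefore take a second route. They split a fourfold sum into
four two-sample $U$-statistics, and apply the functional limit theorem of \citet{N} to one
of them and the law of large numbers for $U$-statistics to the other three.

The third route is the most elementary, and the closest to ours. It truncates the
spectral expansion of a centered kernel, as in \citet[Section~5.5.2]{S}. It was adapted to
two samples by \citet{AHT} and \citet[Theorem~12]{G}. Recently, \citet{WJS} extended it to
general square-integrable multisample kernels and to sample sizes that need not be
proportional. In the argument of \citet{G}, the two within-sample sums and the
between-sample sum are expanded separately, and their limits are recombined. To reach
the theorem of \citet{AM} in this way, one must also pass from $U$- to $V$-statistics, and
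translate the spectrum of the centered kernel into that of a second operator, which acts
on functions of two observations.

Here we work with this second operator alone. Its eigenfunctions, like the distance, are
functions of a pair of observations, so their squares can be subtracted from the
distance. The result is an exact finite-sample identity: the statistic is a linear
combination of squared differences of sample means, plus the energy statistic of what is
left of the distance. One inequality shows that the last term is nearly constant.

Several ideas are borrowed. Approximation by finite rank is the strategy of the works
just cited, and the inequality uses the projection of \citet{H}. Representing a
dissimilarity by squared differences is the idea of classical scaling \citep{Go}, and it
is well known that squared distances turn energy statistics into comparisons of means
\citep{RS}. Contrast weights on the pooled sample are also standard; see \citet{O} for a
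recent use. Expansions of two-sample kernels in differences $u(x)-u(y)$ appear, for
example, in \citet{HLDG}. Our contribution is the shorter proof obtained by making the
approximation on the distance, together with the correct constant in the limit.

Section~\ref{sec:setting} sets up the notation, Section~\ref{sec:results} states the
results, and Section~\ref{sec:reflections} comments on the method. The classical facts
that we use are listed in Appendix~\ref{app:tools}. Appendix~\ref{app:main} contains the
whole proof of the main theorem, and Appendix~\ref{app:cc} treats complete cases.

\section{Revisiting the weighted energy test}\label{sec:setting}

Consider independent samples $(X_i,R_i^X)$, $i\le n$, and $(Y_i,R_i^Y)$, $i\le m$, each
made of independent and identically distributed (IID) elements of
$\mathbb{R}^d\times\{0,1\}^d$. The second component marks the observed coordinates of
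the first. The weighted distance is
\[
\rho_W\big((x,r),(y,s)\big)=\frac{|I|}{d}\,\|x_I-y_I\|,\qquad I=\{l: r_l=s_l=1\},
\]
and is zero when $I$ is empty. Any other measurable metric on the subvectors may replace
the Euclidean one. List the cases as $Z_1,\dots,Z_N$, where $N=n+m$ and the first sample
comes first. The weighted energy statistic is
\[
T^W_{nm}=\frac{2}{nm}\sum_{i\le n<l}\rho_W(Z_i,Z_l)
-\frac1{n^2}\sum_{i,l\le n}\rho_W(Z_i,Z_l)
-\frac1{m^2}\sum_{i,l>n}\rho_W(Z_i,Z_l).
\]
It need not be nonnegative. If the first sample consists of $(0,0)$ and $(0,1)$, and the
second of the single case $(0,\text{missing})$, then $T^W_{nm}=-1/2$.

Throughout, we assume the null hypothesis $(X_1,R_1^X)\overset{D}{=}(Y_1,R_1^Y)$. Thus
the $Z_i$ are IID, with a common law $P$. The missingness may depend on the data in any way.

By a \emph{dissimilarity} we mean a measurable real function $\sigma$ of two cases with
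$\sigma(x,y)=\sigma(y,x)$ and $\sigma(x,x)=0$. Negative values are allowed, so
dissimilarities form a vector space, which contains $\rho_W$. Put
\[
a_i=\sqrt{\frac{m}{nN}}\quad(i\le n),\qquad a_i=-\sqrt{\frac{n}{mN}}\quad(i>n),
\qquad\text{so that}\quad \sum_i a_i=0,\quad \sum_i a_i^2=1.
\]
To an integrable dissimilarity $\sigma$ we attach three objects, each linear in $\sigma$:
\begin{gather*}
Q(\sigma)=-\sum_{i,l=1}^N a_ia_l\,\sigma(Z_i,Z_l),\qquad
\eta_\sigma=\E\,\sigma(Z_1,Z_2),\\
h_\sigma(x,x';y,y')=\sigma(x,y')+\sigma(x',y)-\sigma(x,x')-\sigma(y,y').
\end{gather*}
Then $Q(\rho_W)=\frac{nm}{n+m}T^W_{nm}$, and $h_{\rho_W}$ is the kernel denoted by $h_W$
in \citet{AM}. We write $\|\cdot\|_2$ for the $L^2$ norm with respect to the appropriate
power of $P$.

\section{Null distributions}\label{sec:results}

\subsection{Weighting: the main result}

Let $\rho$ be a dissimilarity such that
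\begin{equation}\label{moments}
\E|\rho(Z_1,Z_2)|<\infty\quad\text{and}\quad\|h_\rho\|_2<\infty .
\end{equation}
Define an operator on $L^2(P\otimes P)$ by
\[
Ag(x,y)=\iint h_\rho(x,x';y,y')\,g(x',y')\,\mathrm{d}P(x')\,\mathrm{d}P(y').
\]
Its kernel is square integrable and is unchanged when $(x,y)$ and $(x',y')$ are swapped.
Let $\lambda_1,\lambda_2,\dots$ be its nonzero eigenvalues, repeated according to
multiplicity; there may be finitely many. Let $f_1,f_2,\dots$ be any corresponding
orthonormal eigenfunctions, and set
\[
c_j=\E\big[f_j(Z_1,Z_2)f_j(Z_1,Z_3)\big],\qquad \eta=\eta_\rho .
\]

\begin{theorem}\label{thm:main}
Let $\rho$ be a dissimilarity satisfying \eqref{moments}. Then $c_j=1/2$ for every $j$,
and, as $\min(n,m)\to\infty$,
\begin{equation}\label{limit}
Q(\rho)\overset{D}{\to}\eta+\sum_j\lambda_jc_j\big(\chi^2_{1,j}-1\big),
\end{equation}
where the $\chi^2_{1,j}$ are independent chi-squared variables with one degree of freedom
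and the series converges in $L^2$. For $\rho=\rho_W$, this is the null limit of
$\frac{nm}{n+m}T^W_{nm}$.
\end{theorem}

We prove the theorem in Appendix~\ref{app:main}. The next two remarks compare it with
Theorem~2 of \citet{AM}.

\begin{remark}
The original statement has a factor $2$ in front of the series, and is false with that
factor. Take $d=1$, no missing values, and Bernoulli$(1/2)$ data. Then
$\rho_W(x,y)=(x-y)^2$ and $h_W=2(x-y)(x'-y')$. The only nonzero eigenvalue is
$\lambda_1=1$, with $f_1=\sqrt2\,(x-y)$, and $c_1=\eta=1/2$. The printed limit would be
$\chi_1^2-1/2$, which is negative with positive probability, whereas
$T^W_{nm}=2(\bar X-\bar Y)^2\ge0$. Formula \eqref{limit} gives $\chi^2_1/2$, as it should.
The slip occurs in the evaluation of $U(1,1)$ in Appendix~C of that paper, where a normal
variable of variance $c_j$ is replaced by one of variance $2c_j$. We have also restored
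the factor $g$, which is omitted from the integrand in the printed definition of $A$.
\end{remark}

\begin{remark}
Conditions \eqref{moments} are implicit in the original statement. For $\rho_W$, the first
says that $\eta$ is finite. The second is a hypothesis of the theorem of Neuhaus used in
the original proof. It amounts to $\sum_j\lambda_j^2<\infty$, without which the series in
\eqref{limit} diverges. In the Euclidean case, both conditions hold if
$\E\|X_1\|^2<\infty$. The original assumption that $n/N$ has a limit in $(0,1)$ is not
needed.
\end{remark}

\subsection{Complete-case analysis: a consequence}

Let $T_{nm}$ be the Euclidean energy statistic of the full data. Let $T^{CC}_{nm}$ be the
same statistic computed from the $\hat n$ and $\hat m$ fully observed cases. A normalized
statistic is taken to be zero when one of its samples is empty. Write $\varphi$ for the
characteristic function of $X_1$, and put
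\[
\psi=\operatorname{Re}\varphi+\operatorname{Im}\varphi,\qquad
w(t)=\frac{\Gamma((d+1)/2)}{\pi^{(d+1)/2}\,\|t\|^{d+1}} .
\]
The inner product and norm of $L^2(\mathbb{R}^d,w(t)\,\mathrm{d}t)$ carry the subscript $w$.

\begin{theorem}\label{thm:cc}
Let the $X_i$ and $Y_i$ be IID with $\E\|X_1\|<\infty$. Suppose that the response
indicators are independent of the data, and that in each sample a case is complete with
positive probability. The indicators may have different laws in the two samples. Then,
as $\min(n,m)\to\infty$,
\[
\frac{nm}{n+m}T_{nm}\overset{D}{\to}\|\mathcal G\|_w^2
\qquad\text{and}\qquad
\frac{\hat n\hat m}{\hat n+\hat m}T^{CC}_{nm}\overset{D}{\to}\|\mathcal G\|_w^2,
\]
where $\mathcal G$ is a centered Gaussian process with covariance
\[
C(s,t)=\operatorname{Re}\varphi(s-t)+\operatorname{Im}\varphi(s+t)-\psi(s)\psi(t).
\]
\end{theorem}

The proof is in Appendix~\ref{app:cc}. This recovers Theorem~1 of \citet{AM}, with
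misprints in $w$ and $C$ corrected, and without equal probabilities of a complete case.
The first moment is needed for $\mathcal G$ to have finite norm.

\section{Reflections and future work}\label{sec:reflections}

The proof is short because dissimilarities are allowed to be negative. The remainder then
belongs to the same class as the distance, and in particular it still vanishes on the
diagonal. As a result, the single inequality \eqref{estimate} covers the three block
sums, the truncation error and the diagonal terms together. No limit theorem for
$U$-statistics or for random functions is invoked, no conversion between $U$- and
$V$-statistics is made, and the only operator in the proof is the one in the statement.

The formula for $\rho_W$ plays no part in the argument. Theorem~\ref{thm:main} therefore
applies to any other symmetric weighting of the observed coordinates that satisfies
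\eqref{moments}. Which weighting gives the most power is a separate question, which we
have not studied.

\appendix

\section{Classical results}\label{app:tools}

The proof of Theorem~\ref{thm:main} uses the following three facts.

\begin{enumerate}
\item \emph{Spectral theorem} \citep[Sections VI.5--VI.6]{RSi}. An integral operator with a
real, symmetric, square-integrable kernel $H$ is compact and self-adjoint. Its nonzero
eigenvalues $\lambda_j$ and orthonormal eigenfunctions $f_j$ satisfy, for every $L\ge0$,
\[
\Big\|H-\sum_{j\le L}\lambda_j\,f_j\otimes f_j\Big\|_2^2=\sum_{j>L}\lambda_j^2<\infty .
\]
\item \emph{Law of large numbers.} The mean of $n$ IID integrable variables converges in
$L^1$ to their expectation.
\item \emph{Central limit theorem.} The sum of $n$ IID centered vectors in $\mathbb{R}^L$
with covariance matrix $\Sigma$, divided by $\sqrt n$, converges in distribution to
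$\mathcal N(0,\Sigma)$.
\end{enumerate}

For Theorem~\ref{thm:cc} only, we also use the formula \citep[Lemma~1]{SRB}
\begin{equation}\label{fourier}
\int_{\mathbb{R}^d}(1-\cos t^{T}x)\,w(t)\,\mathrm{d}t=\|x\|,\qquad x\in\mathbb{R}^d.
\end{equation}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Limits are taken as $\min(n,m)\to\infty$. The functions $b$ and $u_j$ below are set to zero
on the null sets where their defining integrals do not exist.

\paragraph{Step 1: one inequality.}
Every dissimilarity $\sigma$ satisfying \eqref{moments} obeys
\begin{equation}\label{estimate}
\limsup\E\,|Q(\sigma)-\eta_\sigma|\le\sqrt2\,\|h_\sigma\|_2 .
\end{equation}
To see this, put
\[
b(x)=\E\,\sigma(x,Z_1)-\tfrac12\eta_\sigma,\qquad k(x,x')=b(x)+b(x')-\sigma(x,x').
\]
Almost everywhere, $\E\,k(x,Z_1)=0$ and $k(x,x')=\E\,h_\sigma(x,x';Z_1,Z_2)$. In
particular, $\|k\|_2\le\|h_\sigma\|_2$ by Jensen's inequality. Since $\sum_ia_i=0$ and
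$k(x,x)=2b(x)$,
\[
Q(\sigma)=\sum_{i,l}a_ia_l\,k(Z_i,Z_l)
=\sum_i a_i^2\,2b(Z_i)+2\sum_{i<l}a_ia_l\,k(Z_i,Z_l).
\]
The first term on the right is a convex combination of the two sample means of $2b$, so
it tends to $2\,\E\,b(Z_1)=\eta_\sigma$ in $L^1$. The summands of the second term are
orthogonal, because $\E\,k(x,Z_1)=0$. Its second moment is therefore
$4\sum_{i<l}a_i^2a_l^2\|k\|_2^2\le2\|h_\sigma\|_2^2$, and \eqref{estimate} follows.

\paragraph{Step 2: the eigenfunctions are differences.}
By its definition,
\[
h_\rho(x,x';y,y')=h_\rho(x,x';z,y')-h_\rho(y,x';z,y').
\]
Hence $f_j=\lambda_j^{-1}Af_j$ satisfies $f_j(x,y)=f_j(x,z)-f_j(y,z)$ for almost all
$(x,y,z)$. Averaging over $z$ gives
\[
f_j(x,y)=u_j(x)-u_j(y),\qquad\text{where }u_j(x)=\E f_j(x,Z_1),\quad u_j\in L^2(P).
\]
We choose the version of $f_j$ for which this holds everywhere. Now
$\E\,u_j(Z_1)=\E f_j(Z_1,Z_2)=0$, so orthonormality of the $f_j$ reads
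\begin{equation}\label{cov}
\E\big[u_j(Z_1)u_l(Z_1)\big]=\tfrac12\delta_{jl}.
\end{equation}
In particular, $c_j=\E\,u_j(Z_1)^2=1/2$.

\paragraph{Step 3: subtracting the squares.}
The function $\sigma_j=f_j^2/2=(u_j(x)-u_j(y))^2/2$ is a dissimilarity. Expanding the
square shows that
\[
\eta_{\sigma_j}=\tfrac12,\qquad
h_{\sigma_j}(x,x';y,y')=f_j(x,y)f_j(x',y'),\qquad
Q(\sigma_j)=S_j^2,\quad\text{where } S_j=\sum_ia_iu_j(Z_i).
\]
Fix $L$ and let $\rho_L=\rho-\sum_{j\le L}\lambda_j\sigma_j$, which is again an integrable
dissimilarity. By linearity,
\begin{equation}\label{identity}
Q(\rho)=\Big[\eta+\sum_{j\le L}\lambda_j\big(S_j^2-\tfrac12\big)\Big]
+\Big[Q(\rho_L)-\eta_{\rho_L}\Big],
\end{equation}
and by the spectral theorem,
$\|h_{\rho_L}\|_2=\varepsilon_L:=\big(\sum_{j>L}\lambda_j^2\big)^{1/2}$.

We have $(S_1,\dots,S_L)=\sqrt{m/N}\,U-\sqrt{n/N}\,V$, where $U$ and $V$ are the sums of
$(u_1,\dots,u_L)$ over the two samples, divided by $\sqrt n$ and $\sqrt m$. They are
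independent, and each tends to $\mathcal N(0,\frac12I_L)$ by \eqref{cov} and the central
limit theorem. So $(S_1,\dots,S_L)$ has this same limit along every subsequence on which
$n/N$ converges in $[0,1]$, and hence along the whole sequence. The first bracket in
\eqref{identity} thus converges in distribution to
\[
W_L=\eta+\tfrac12\sum_{j\le L}\lambda_j\big(\chi^2_{1,j}-1\big).
\]
Since $\sum_j\lambda_j^2<\infty$, the $W_L$ converge in $L^2$ to the right-hand side $W$ of
\eqref{limit}, with $\E(W-W_L)^2=\varepsilon_L^2/2$. Apply \eqref{estimate} to the second
bracket, and use $|e^{\mathrm{i}\alpha}-e^{\mathrm{i}\beta}|\le|\alpha-\beta|$. For every
real $t$, we obtain
\[
\limsup\big|\E\,e^{\mathrm{i}tQ(\rho)}-\E\,e^{\mathrm{i}tW}\big|
\le|t|\big(\sqrt2+1/\sqrt2\big)\varepsilon_L .
\]
Let $L\to\infty$ or, if there are finitely many eigenvalues, let $L$ be their number. The
right-hand side vanishes, which proves \eqref{limit}. \qed

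\section{Proof of Theorem \ref{thm:cc}}\label{app:cc}

We apply Theorem~\ref{thm:main} to the full data, with $\rho(x,y)=\|x-y\|$, and identify
the limit. Put $\Psi_x(t)=\cos t^Tx+\sin t^Tx-\psi(t)$ and $\Delta_{xy}=\Psi_x-\Psi_y$. The
process $\Psi_{X_1}$ is centered, and its covariance is $C$ by the addition formulas. Thus
$\Delta_{X_1X_2}$ is centered with covariance $2C$. The even part of $\Delta_{xy}(t)^2$ is
$2-2\cos t^T(x-y)$, so \eqref{fourier} and polarization give
\[
\rho(x,y)=\tfrac12\|\Delta_{xy}\|_w^2,\qquad
h_\rho(x,x';y,y')=\langle\Delta_{xy},\Delta_{x'y'}\rangle_w .
\]
By the Cauchy--Schwarz inequality, $\|h_\rho\|_2\le2\eta<\infty$, so \eqref{moments} holds.

Define a bounded operator $B:L^2(w)\to L^2(P\otimes P)$ by
$Bv(x,y)=\langle\Delta_{xy},v\rangle_w$. Then $BB^*=A$ and $B^*B=2\mathcal C$, where
$\mathcal C$ is the covariance operator with kernel $C$. The operators $BB^*$ and $B^*B$
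have the same nonzero eigenvalues, with multiplicities. Those of $\mathcal C$ are
therefore the numbers $\lambda_j/2$, and their sum is
$\operatorname{tr}\mathcal C=\frac12\E\|\Delta_{X_1X_2}\|_w^2=\eta$. The limit in
\eqref{limit} reduces to $\sum_j(\lambda_j/2)\chi^2_{1,j}$. By Parseval's identity in an
eigenbasis of $\mathcal C$, this is the law of $\|\mathcal G\|_w^2$.

Finally, let $\phi_{nm}$ be the characteristic function of $\frac{nm}{n+m}T_{nm}$. Given the
response indicators, the complete cases are independent IID samples of sizes $\hat n$ and
$\hat m$ from the law of $X_1$. The normalized complete-case statistic therefore has
characteristic function $\E\,\phi_{\hat n\hat m}(t)$. Since $\min(\hat n,\hat m)\to\infty$ in
probability, the first part and bounded convergence show that this tends to
$\E\exp(\mathrm{i}t\|\mathcal G\|_w^2)$. \qed

\end{document}
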